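\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\B{\mathbb{B}}
\def\bE{\mathbf{E}}
\def\bP{\mathbf{P}}
\def\cI{\mathcal{I}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\st{\mathsf{t}}
\def\sq{\mathsf{q}}
\def\var{\mathrm{var}}
\def\vol{\mathrm{vol}}
\def\per{\mathrm{per}}
\def\Tr{\mathrm{Tr}\,}
\def\Av{\mathrm{Av}}
\def\err{\mathrm{err}}
\def\eps{\varepsilon}
\def\bra{\langle}
\def\ket{\rangle}
\def\tn{|\!|\!|}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}

\begin{document}

\title{Least number variances of homogeneous Hermitian
determinantal point processes in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
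For the Heisenberg determinantal point process (DPP) on
$\C^D\simeq\R^{2D}$, Matsui, Katori and Shirai showed that the number
of points in a ball of radius $R$ has variance-to-mean ratio asymptotic
to $D/(\sqrt{\pi}R)$. We study how far this coefficient can be lowered
among all DPPs with a Hermitian kernel and the same constant intensity.
Stationarity is not assumed, and the variance is averaged over the
position of the window. Periodic examples lower the coefficient for
every $D\ge2$. We prove that it can never be lowered below
$2\pi/e^2=0.8503\ldots$ times its value, and that the best factor tends
to $\sqrt{2/e}=0.8577\ldots$ as $D\to\infty$.
The first bound is a case of an inequality for all convex windows in
$\R^d$. At intensity $\rho$, the averaged variance in a large convex
window is asymptotically at least $e^{-2}\rho^{1-1/d}$ times the least
perimeter of its volume-preserving linear images. The constant $e^{-2}$
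is the largest one valid in all dimensions.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and Main Results}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\Xi$ be a point process on $\R^d$, $d\in\N$, and write
$\Xi(\Lambda)$ for the number of its points in a bounded window
$\Lambda$. The process is \textit{homogeneous} with intensity $\rho>0$
if $\bE[\Xi(\Lambda)]=\rho\,\vol(\Lambda)$ for all $\Lambda$.
Let $\B^{(d)}_R$ be the centered ball of radius $R$. In the terminology
of \cite{TS03,Tor18}, $\Xi$ is \textit{hyperuniform} if
$\var[\Xi(\B^{(d)}_R)]=o(R^d)$, and it is in \textit{Class I} if this
variance has order $R^{d-1}$. Processes in Class I are ranked by the
coefficient of $R^{d-1}$.

A \textit{determinantal point process} (DPP) with kernel $K$ has the
correlation functions $\det[K(x_i,x_j)]$. Our reference measure is
always the Lebesgue measure. The \textit{Heisenberg family} consists of
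the DPPs $\Xi_{\mathsf{H}_D}$ on $\C^D\simeq\R^{2D}$, $D\in\N$, with
\[
K(x,y)=\pi^{-D}e^{x\cdot\overline{y}-|x|^2/2-|y|^2/2},
\qquad \rho=\pi^{-D}.
\]
Its first member is the Ginibre DPP. Matsui, Katori and Shirai
\cite{MKS21} computed the number variance in every ball and deduced
\begin{equation}
\lim_{R\to\infty}R\,
\frac{\var[\Xi_{\mathsf{H}_D}(\B^{(2D)}_R)]}
{\bE[\Xi_{\mathsf{H}_D}(\B^{(2D)}_R)]}=\frac{D}{\sqrt{\pi}}.
\label{eqn:MKS}
\end{equation}
We ask how much smaller this coefficient can be for another DPP.
The competitors are subject to the following assumption only.

\begin{description}
\item[(H)] $\Xi$ is a homogeneous DPP on $\R^d$ whose kernel defines a
locally trace class self-adjoint operator $K$ on $L^2(\R^d)$ with
$0\le K\le1$.
\end{description}

For a locally trace class Hermitian kernel, $0\le K\le1$ is the
condition for the DPP to exist \cite{Sos00}. We require no continuity,
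decay or translation invariance.

The windows will be convex bodies. We write $\per(\Lambda)$ for the
surface area of $\Lambda$, and $\mu_\Lambda$ for the law of the outer
unit normal at a uniform point of $\partial\Lambda$. A probability
measure $\mu$ on the unit sphere is \textit{isotropic} if
$\int uu^{\mathsf T}\mu(du)=I/d$, and $\Lambda$ is called isotropic if
$\mu_\Lambda$ is. Balls, cubes and polydisks with equal radii are
isotropic. By Petty's theorem \cite{Pet61,GP99}, the minimum
\[
\per_*(\Lambda):=\min_{M\in\mathrm{SL}_d(\R)}\per(M\Lambda)
\]
exists, and $M$ attains it if and only if $M\Lambda$ is isotropic.

\begin{df}
Let $\Av_L$ denote the average over $a\in\B^{(d)}_L$. The averaged
number variance and the surface coefficient of $\Xi$ are
\[
V_\Xi(\Lambda):=\liminf_{L\to\infty}\Av_L\,\var[\Xi(\Lambda+a)],
\qquad
c(\Xi,\Lambda):=\liminf_{R\to\infty}
\frac{V_\Xi(R\Lambda)}{\rho^{1-1/d}\,\per(R\Lambda)}.
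\]
The infimum of $c(\Xi,\Lambda)$ over all $\Xi$ satisfying {\bf (H)} is
denoted by $c_*(\Lambda)$.
\end{df}

For a stationary process $V_\Xi$ is the usual number variance.
The coefficient $c$ does not change when $\Xi$ is dilated. In this
normalization the dimension drops out of (\ref{eqn:MKS}). In fact
\begin{equation}
c(\Xi_{\mathsf{H}_D},\Lambda)=\frac{1}{2\pi}=0.1591\ldots
\label{eqn:cH}
\end{equation}
for every $D$ and every convex body $\Lambda$; see Section
\ref{sec:general}. Our first result holds for convex windows of any
size.

\begin{thm}
\label{thm:main1}
Assume {\bf (H)}. For every convex body $\Lambda\subset\R^d$,
\begin{equation}
\frac{V_\Xi(\Lambda)}{\bE[\Xi(\Lambda)]}\ge\frac{b}{(1+6\sqrt b)^2},
\qquad\text{where}\quad
b:=\frac{\per_*(\Lambda)}{e^2\rho^{1/d}\,\vol(\Lambda)}.
\label{eqn:main1}
\end{equation}
In particular, $c_*(\Lambda)\ge e^{-2}=0.1353\ldots$ if $\Lambda$ is
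isotropic. No larger constant is valid in all dimensions, since
\begin{equation}
\lim_{d\to\infty}c_*([0,1]^d)=e^{-2}.
\label{eqn:cube}
\end{equation}
\end{thm}

Thus for isotropic windows (\ref{eqn:cH}) cannot be lowered by as much
as $15\%$. Some improvement is possible as soon as $D\ge2$.

\begin{prop}
\label{thm:beat}
If $D\ge2$, then $c_*(\Lambda)<1/(2\pi)$ for every convex body
$\Lambda\subset\R^{2D}$.
\end{prop}

For balls we determine the best coefficient in the limit of high
dimension. It differs from the one for cubes.

\begin{thm}
\label{thm:main2}
The least surface coefficient of balls under {\bf (H)} satisfies
\[
\lim_{d\to\infty}c_*(\B^{(d)}_1)=\frac{1}{\pi\sqrt{2e}}=0.1365\ldots.
\]
\end{thm}

\noindent{\bf Remark 1} \,
To compare with (\ref{eqn:MKS}), let $C_D$ be the infimum of
\[
\liminf_{R\to\infty}R\,V_\Xi(\B^{(2D)}_R)/\bE[\Xi(\B^{(2D)}_R)]
\]
over all $\Xi$ on $\R^{2D}$ satisfying {\bf (H)} with $\rho=\pi^{-D}$.
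Then $C_D=2\sqrt\pi D\,c_*(\B^{(2D)}_1)$, and our results read
\[
\frac{2\pi}{e^2}\,\frac{D}{\sqrt\pi}\le C_D\quad(D\ge1),\qquad
C_D<\frac{D}{\sqrt\pi}\quad(D\ge2),\qquad
\lim_{D\to\infty}\frac{C_D}{D/\sqrt\pi}=\sqrt{\frac2e}.
\]

\noindent{\bf Remark 2} \,
Lower bounds of order $R^{d-1}$ go back to Beck \cite{Beck87}.
Bj\"orklund and Byl\'ehn \cite{BB26} proved such a bound for invariant
random measures along a sequence of radii. They also showed that the
lower limit of $R^{-4}\var[\Xi(\B^{(5)}_R)]$ is zero for the randomly
shifted lattice $\mathbb{Z}^5$, so Theorem \ref{thm:main1} fails for
general point processes. Surface coefficients of many particular
processes are computed in \cite{TS03,ZT09}. Among DPPs, Class I behavior
is known for Weyl--Heisenberg ensembles \cite{APRT17} and for the
extended Heisenberg family \cite{Kat22}. Biscio and Lavancier
\cite{BL16} optimized other measures of repulsion over kernels of the
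form $K(x-y)$. We know of no earlier sharp lower bound for the surface
coefficient of DPPs in high dimensions. For balls, the elementary
estimate $|K(x,y)|\le\rho$ and a rearrangement give a lower bound that
tends to $1/(2\pi\sqrt e)$. This misses Theorem \ref{thm:main2} by a
factor $\sqrt2$.

\medskip
\noindent{\bf Remark 3} \,
The upper bounds use jittered sampling, which is determinantal by an
observation of Brauchart, Grabner, Kusner and Ziefle \cite{BGKZ20}.
The cells come from a random lattice argument of the kind used in
quantization theory \cite{ZF96}. These examples are periodic and have
discontinuous kernels. The lower bounds cover stationary Hermitian DPPs,
but we do not claim that they are sharp in that smaller class.

\medskip
\noindent{\bf Remark 4} \,
The lower bounds rest on the entropy of a matrix-valued density built
from $K$. We use the heat flow method of Stam \cite{Sta59} in its version
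with quantum conditioning \cite{DeP18}, and the Fisher informations are
monotone metrics in the sense of \cite{Petz96}. Lemma \ref{thm:BL} is
known: see \cite{CC09} for the scalar case and \cite{DT21} for quantum
conditioning. Lemma \ref{thm:logistic} is a matrix version of the fact
that the logistic law maximizes entropy for a given mean absolute
difference \cite{Hos07}. Theorem \ref{thm:main2} needs the Gaussian
constant in place of the logistic one, and noncommutativity is the
obstacle. We overcome it by showing that logarithmic derivatives in most
pairs of directions almost commute. This step is in the spirit of the
pinning lemma of \cite{Mon08}.

\medskip
Section \ref{sec:prelim} introduces the matrix-valued densities and
their entropy inequalities. Section \ref{sec:number} connects them with
number variances and describes the examples. The main results are proved
in Section \ref{sec:proofs}, apart from the commutation estimate, which
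is given in Appendix \ref{sec:app}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\label{sec:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Matrix-valued densities}

We call a nonzero operator $A$ on $L^2(\R^d)$ \textit{admissible} if
\[
A(x,y)=\sum_{k=1}^r\lambda_k\varphi_k(x)\overline{\varphi_k(y)},
\qquad 0<\lambda_k\le1,\qquad A(x,x)\le\rho\ \text{ a.e.},
\]
with orthonormal $\varphi_k$ of compact support. We also write $A$ for
the matrix $\mathrm{diag}(\lambda_k)$. Put $n:=\Tr A$ and
$\tau:=n^{-1}\mathrm{Tr}$. By Jensen's inequality,
\begin{equation}
\sigma:=-\tau(A\log A)\in[0,\log(r/n)],\qquad
\nu:=\tau(A^2)\in[n/r,1].
\label{eqn:sigma}
\end{equation}
The column vector $v(x):=(\sqrt{\lambda_k}\varphi_k(x))_{k=1}^r$
satisfies $\int vv^*dx=A$, $vv^*\le\rho I$ and
$|v(y)^*v(x)|=|A(x,y)|$.

Let $\ell(t):=1/(4\cosh^2(t/2))$ be the logistic density, whose variance
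is $\pi^2/3<4$. Let $\gamma_s$ be the centered Gaussian density with
covariance $sI$, and $\gamma_0$ the unit mass at the origin.
Fix $\eps\in(0,1)$, put
$\ell_\eps(x):=\prod_i\eps^{-1}\ell(x_i/\eps)$, and define
\[
f=f_s:=(vv^*)*\ell_\eps*\gamma_s,\qquad
h(f):=-\int\tau(f\log f)\,dx,\qquad s\ge0.
\]
For a unit vector $u$, let $f^u(t)$ be the integral of $f$ over the
hyperplane $u\cdot x=t$. Since $|\ell'|\le\ell$ and $f\le\rho I$,
\begin{equation}
\int f\,dx=A,\qquad \pm\partial_if\le\eps^{-1}f,\qquad
h(f)\ge-\log\rho.
\label{eqn:f}
\end{equation}
Every derivative of $\ell_\eps*\gamma_s$ is bounded by a multiple of
$\ell_\eps*\gamma_s$, and $v$ has compact support. Hence $f$ lies between
two positive multiples of $(\ell_\eps*\gamma_s)I$, and its derivatives
are $O(\ell_\eps*\gamma_s)$. The marginals $f^u$ have the analogous
property. This justifies the differentiations and integrations by parts
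below. The constants involved will not enter any estimate.

Let $Z$ and $Z_s$ be random vectors with the densities
\[
\frac{1}{n\nu}\int|A(x,x+z)|^2dx\qquad\text{and}\qquad
\frac1\nu\int\tau(f_s(x)f_s(x+z))\,dx .
\]
Then, in distribution,
\begin{equation}
Z_s=Z+\eps(\zeta-\zeta')+\sqrt{2s}\,\xi,
\label{eqn:Zs}
\end{equation}
where the four vectors are independent, $\zeta,\zeta'$ have independent
logistic coordinates, and $\xi$ is standard Gaussian.

\subsection{Fisher information}

A \textit{field} is an $r\times r$ matrix-valued function on $\R^d$.
For fields $E,E'$ set
\[
\bra E\ket:=\int\tau(fE)\,dx,\qquad
(E,E'):=\tfrac12\bra E^*E'+E'E^*\ket,\qquad \|E\|^2:=(E,E).
\]
We have $\bra I\ket=1$, so $\|E\|$ is at most the supremum $\|E\|_\infty$
of the operator norm. Let $p_k$ be the eigenvalues of $f(x)$. In the
corresponding eigenbasis, the operators $\omega$, $\st$ and $\sq$
multiply the $(k,l)$ entry of a field by
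\[
\omega=\log\frac{p_k}{p_l},\qquad
\st=\frac{p_k-p_l}{p_k+p_l}=\tanh\frac\omega2,\qquad
\sq=\sqrt{1-\st^2}=\frac{1}{\cosh(\omega/2)}.
\]
They are self-adjoint for $(\cdot,\cdot)$, and
\begin{equation}
(E,\sq E')=\int\tau(f^{1/2}E^*f^{1/2}E')\,dx.
\label{eqn:KMS}
\end{equation}
If $\chi(\omega)=\int\widehat\chi(\theta)e^{\sqrt{-1}\theta\omega}d\theta$
is a Schwartz function, then
\begin{equation}
\chi(\omega)E=\int\widehat\chi(\theta)\,
f^{\sqrt{-1}\theta}Ef^{-\sqrt{-1}\theta}d\theta,\qquad
\|\chi(\omega)E\|_\infty\le\|\widehat\chi\|_{L^1}\|E\|_\infty.
\label{eqn:filter}
\end{equation}
For $\chi=\sq$ we have $\widehat\chi\ge0$, so the constant is $1$.

The \textit{score} $S_u$ is the Hermitian field with
$-\partial_uf=\frac12(fS_u+S_uf)$. Thus $(S_u,E)=\bra\partial_uE\ket$.
A subscript $i$ refers to the $i$-th coordinate direction. By
(\ref{eqn:f}) and (\ref{eqn:filter}),
\begin{equation}
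S_i=\sq\widetilde S_i,\qquad
\widetilde S_i:=-f^{-1/2}(\partial_if)f^{-1/2},\qquad
\|S_i\|_\infty\le\|\widetilde S_i\|_\infty\le\eps^{-1}.
\label{eqn:score}
\end{equation}
For $|\alpha|<1$, completing the square gives
\begin{equation}
Q_u^\alpha:=(S_u,(1+\alpha\st)^{-1}S_u)
=\max_E\Big\bra\partial_uE+\partial_uE^*
-\frac{1+\alpha}2EE^*-\frac{1-\alpha}2E^*E\Big\ket.
\label{eqn:Q}
\end{equation}
Here $E$ runs over bounded smooth fields with bounded derivatives. The
maximizer $(1+\alpha\st)^{-1}S_u$ is such a field, because it solves
$\frac{1+\alpha}2fE+\frac{1-\alpha}2Ef=-\partial_uf$.
The \textit{Fisher information} is
\begin{equation}
J_u(f):=\int\tau(\partial_uf\,\partial_u\log f)\,dx
=\Big(S_u,\frac{\mathrm{artanh}\,\st}{\st}S_u\Big)
=\frac12\int_{-1}^1Q^\alpha_u\,d\alpha .
\label{eqn:J}
\end{equation}
Since $\partial_sf=\frac12\Delta f$, integration by parts gives the
de Bruijn identity
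\begin{equation}
\frac{d}{ds}h(f_s)=\frac12\sum_{i=1}^dJ_i(f_s).
\label{eqn:dB}
\end{equation}

\subsection{Entropy inequalities}

\begin{lem}
\label{thm:BL}
If $\mu$ is isotropic, then
$h(f)-\sigma\le d\int(h(f^u)-\sigma)\,\mu(du)$.
\end{lem}

\begin{proof}
Restricting the maximum in (\ref{eqn:Q}) to fields that depend only on
$u\cdot x$ gives the corresponding quantity for $f^u$. Hence
$J(f^u)\le J_u(f)$. As $J_u$ is quadratic in $u$, isotropy gives
$\sum_iJ_i=d\int J_u\,\mu(du)$. By (\ref{eqn:dB}), the function
$h(f_s)-d\int h(f^u_s)\mu(du)$ is therefore nondecreasing in $s$.

As $s\to\infty$, $s^{d/2}f_s(\sqrt s\,x)$ tends to $\gamma_1(x)A$ and is
$O(e^{-|x|})$ uniformly. Thus
$h(f_s)=\frac d2\log(2\pi es)+\sigma+o(1)$. In the same way
$h(f_s^u)=\frac12\log(2\pi es)+\sigma+o(1)$, uniformly in $u$.
The nondecreasing function has the limit $(1-d)\sigma$, which proves the
claim.
\end{proof}

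We will use Klein's inequality
$\Tr(X\log X-X\log Y)\ge\Tr(X-Y)$ for positive definite matrices, and
the Golden--Thompson inequality $\Tr e^{X+Y}\le\Tr(e^Xe^Y)$ for
Hermitian matrices.

\begin{lem}
\label{thm:logistic}
For every unit vector $u$,
$h(f_s^u)\le2+2\sigma+\log\big(\frac\nu2\bE|u\cdot Z_s|\big)$.
\end{lem}

\begin{proof}
Let $F(t):=\int_{-\infty}^tf^u$ and $g:=\exp(\log F+\log(A-F))$.
By the Golden--Thompson inequality,
\[
\int\tau(g)\,dt\le\int\tau(F(A-F))\,dt=\frac\nu2\bE|u\cdot Z_s|=:G.
\]
Since $\tau(f^u\log F)$ is the derivative of $\tau(F\log F-F)$, its
integral is $-\sigma-1$. The same holds for $\tau(f^u\log(A-F))$.
Klein's inequality for $f^u$ and $g/G$ now yields
$h(f^u)\le\log G-\int\tau(f^u\log g)\,dt=\log G+2+2\sigma$.
\end{proof}

\begin{prop}
\label{thm:iso}
If $A$ is admissible and $\mu$ is isotropic, then
\[
\frac12\iiint|u\cdot(x-y)|\,|A(x,y)|^2\,dx\,dy\,\mu(du)
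\ge e^{-2}\rho^{-1/d}\,\frac{n^3}{r^2}.
\]
\end{prop}

\begin{proof}
The two lemmas at $s=0$, Jensen's inequality and (\ref{eqn:f}) give
\[
\log\int\frac\nu2\bE|u\cdot Z_0|\,\mu(du)
\ge-2-\frac1d\log\rho-\Big(1+\frac1d\Big)\sigma .
\]
Let $\eps\to0$ in (\ref{eqn:Zs}), and use $(1+1/d)\sigma\le2\log(r/n)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Local Number Variances}
\label{sec:number}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{General formulas}
\label{sec:general}

For a convex body $\Lambda$ put
\[
\cI_\Lambda(z):=\frac{\vol(\Lambda\cap(\Lambda+z))}{\vol(\Lambda)},
\qquad
|z|_\Lambda:=\frac{\per(\Lambda)}{2\vol(\Lambda)}
\int|u\cdot z|\,\mu_\Lambda(du).
\]
By Cauchy's projection formula, $\vol(\Lambda)|z|_\Lambda$ is $|z|$
times the area of the projection of $\Lambda$ on $z^\perp$. Slicing
$\Lambda$ into chords parallel to $z$ shows that
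$\cI_\Lambda(z)\ge1-|z|_\Lambda$ and that
$\cI_\Lambda(tz)=1-t|z|_\Lambda+o(t)$ as $t\downarrow0$.
The function $\cI_\Lambda$ is log-concave by the Brunn--Minkowski
inequality. Hence $\cI_\Lambda(z)\le e^{-|z|_\Lambda}$, which implies
\begin{equation}
|z|_\Lambda\,\cI_\Lambda(z)\le1-\cI_\Lambda(z).
\label{eqn:cov}
\end{equation}

Assume {\bf (H)}. Let $N:=\rho\,\vol(\Lambda)$ and
$T_a:=1_{\Lambda+a}K1_{\Lambda+a}$. Then $\Tr T_a=N$ and
\[
\delta_a:=\frac{\var[\Xi(\Lambda+a)]}{N}=\frac{\Tr(T_a-T_a^2)}{N}.
\]
For a kernel $T$ we write
$\cG(T):=\iint|x-y|_\Lambda|T(x,y)|^2dx\,dy$.

\begin{lem}
\label{thm:average}
As $L\to\infty$, $\Av_L\,\cG(T_a)\le N\,\Av_L\,\delta_a+o(1)$.
\end{lem}

\begin{proof}
Since $K^2\le K$, we have $\int|K(x,y)|^2dy\le\rho$ for almost every
$x$. So
\[
p_L(z):=\rho^{-1}\Av_L|K(a,a+z)|^2
\]
has integral at most $1$. For a locally bounded function $\psi$,
Fubini's theorem gives
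\begin{equation}
\Av_L\iint\psi(y-x)|T_a(x,y)|^2dx\,dy
=N\int\psi\,\cI_\Lambda\,p_L\,dz+o(1).
\label{eqn:Fubini}
\end{equation}
The error comes from points $x$ at bounded distance from
$\partial\B^{(d)}_L$. Taking $\psi=1$, we get
\[
\Av_L\,\delta_a=1-\int\cI_\Lambda p_L\,dz+o(1)
\ge\int(1-\cI_\Lambda)p_L\,dz+o(1).
\]
Now use (\ref{eqn:cov}), and then (\ref{eqn:Fubini}) with
$\psi=|\cdot|_\Lambda$.
\end{proof}

In our examples $p_L$ converges in $L^1$ to the density of an integrable
random vector $Z_\Xi$. Then (\ref{eqn:Fubini}) gives
$V_\Xi(R\Lambda)=\rho\,\vol(R\Lambda)\,\bE[1-\cI_\Lambda(Z_\Xi/R)]$.
By dominated convergence,
\begin{equation}
c(\Xi,\Lambda)=\frac{\rho^{1/d}}2\int\bE|u\cdot Z_\Xi|\,\mu_\Lambda(du).
\label{eqn:cZ}
\end{equation}
For the Heisenberg family $Z_\Xi$ has the density $\pi^{-D}e^{-|z|^2}$,
and we obtain (\ref{eqn:cH}).

\subsection{Reduction to finite rank}

\begin{lem}
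\label{thm:trunc}
Let $0<\eta<1$ and $A:=(T_a-\eta)_+$, with trace $n$ and rank $r$.
Then $A$ is zero or admissible, and
\[
\cG(A)\le\cG(T_a),\qquad
N(1-\eta-\delta_a)\le n\le r\le N(1+\delta_a/\eta).
\]
\end{lem}

\begin{proof}
Admissibility follows from $0\le A\le T_a$. The bounds on $n$ and $r$
follow by summing
\[
(\lambda-\eta)_+\ge(1-\eta)\lambda-\lambda(1-\lambda),\qquad
1_{\{\lambda>\eta\}}\le\lambda+\lambda(1-\lambda)/\eta
\]
over the eigenvalues $\lambda\in[0,1]$ of $T_a$. Let $P_t$ be
multiplication by $1_{\{u\cdot x<t\}}$. Then
\[
\iint|u\cdot(x-y)|\,|T(x,y)|^2dx\,dy=\int\|[T,P_t]\|_{\rm HS}^2\,dt.
\]
In an eigenbasis of $T_a$, the entries of $[T_a,P_t]$ are
$(\lambda_k-\lambda_l)(P_t)_{kl}$. Their moduli do not increase when
$T_a$ is replaced by $A$, because $\lambda\mapsto(\lambda-\eta)_+$ is
$1$-Lipschitz.
\end{proof}

\subsection{Jittered lattices}

Let $C$ be a bounded Borel fundamental domain of a lattice $\cL$.
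The \textit{jittered lattice} has one uniform point in each cell $C+w$,
$w\in\cL$, independently for different cells. It is the DPP with the
projection kernel
$\vol(C)^{-1}\sum_w1_{C+w}(x)1_{C+w}(y)$; compare \cite{BGKZ20}.
It satisfies {\bf (H)} with $\rho=1/\vol(C)$, and $Z_\Xi=X-X'$ with $X$
uniform in $C$. Here and below a prime on a random variable denotes an
independent copy. Since the Euclidean distance is of negative type,
\begin{equation}
\bE|X-X'|\le2\bE|X-Y|-\bE|Y-Y'|
\label{eqn:negtype}
\end{equation}
for any independent integrable random vectors $X$ and $Y$.

\begin{lem}
\label{thm:tile}
Let $d\ge5$ and let $\Omega\subset\R^d$ be a convex body containing the
origin. Some lattice has a Borel fundamental domain $C\subset2\Omega$
with $\vol(C)=\vol(\Omega)/d$ and
$\vol(C\setminus\Omega)\le(2/d)\vol(C)$.
\end{lem}

\begin{proof}
The Minkowski--Hlawka theorem \cite{Hla43} states that, for a continuous
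compactly supported $\psi$ and $v_0,\eta>0$, some lattice of covolume
$v_0$ satisfies $\sum_{w\ne0}\psi(w)\le v_0^{-1}\int\psi+\eta$.
We take $\psi=\cI_\Omega$, $v_0=\vol(\Omega)/d$ and $\eta=1$.
For $x$ uniform on the torus $\R^d/\cL$, the number of points of
$(x+\cL)\cap\Omega$ has mean $d$ and second moment
$d\sum_w\cI_\Omega(w)\le d(d+2)$. By Chebyshev's inequality, the image of
$\Omega$ covers the torus except for a fraction at most $2/d<1/2$.
It follows that the image of $\Omega+\Omega=2\Omega$ is the whole torus.
Choose representatives measurably, in $\Omega$ when possible and in
$2\Omega$ otherwise.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Main Results}
\label{sec:proofs}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Theorem \ref{thm:main1}}

For every admissible $A$ we have
\begin{equation}
\cG(A)\ge b\,n^3/r^2\ge b\,(3n-2r).
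\label{eqn:GA}
\end{equation}
For isotropic $\Lambda$ the first inequality is Proposition
\ref{thm:iso}. The general case follows by a change of variables
$M\in\mathrm{SL}_d(\R)$ with $M\Lambda$ isotropic. This change preserves
admissibility, and $|Mz|_{M\Lambda}=|z|_\Lambda$ because
$\cI_{M\Lambda}(Mz)=\cI_\Lambda(z)$. The second inequality is that of
the arithmetic and geometric means.

Let $\delta:=V_\Xi(\Lambda)/N$. We combine (\ref{eqn:GA}) with Lemma
\ref{thm:trunc}, average over $a$, and apply Lemma \ref{thm:average}
along a sequence of $L$ for which $\Av_L\,\delta_a\to\delta$. This gives
\[
\delta\ge b\,(1-3\eta-3\delta-2\delta/\eta),\qquad0<\eta<1.
\]
In particular $\delta>0$. If $\delta\ge\min\{b,1/36\}$, then
(\ref{eqn:main1}) is clear. Otherwise $\eta=\sqrt\delta$ gives
$1\le\delta/b+5\sqrt\delta+3\delta\le\sqrt{\delta/b}+6\sqrt\delta$,
which is (\ref{eqn:main1}). Replacing $\Lambda$ by $R\Lambda$ and letting
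$R\to\infty$, we get $c_*(\Lambda)\ge e^{-2}$ for isotropic $\Lambda$.

It remains to prove the upper bound in (\ref{eqn:cube}). For a logistic
variable $\zeta_1$, direct integration gives
\[
U(t):=\bE|t-\zeta_1|=2\log(2\cosh(t/2))=-\log\ell(t),\qquad
\bE\,U(\zeta_1)=2.
\]
The function $U$ is convex and $U(2t)\le2U(t)$. Let
$\Omega:=\{x:\sum_iU(x_i)\le2d\}$. By the central limit theorem,
\[
\vol(\Omega)=\bE\big[e^{\sum_iU(\zeta_i)}1_\Omega(\zeta)\big]
\ge e^{2d-\sqrt d}\,\bP\Big(2d-\sqrt d\le\sum_iU(\zeta_i)\le2d\Big)
=e^{2d-o(d)}.
\]
Take $C$ from Lemma \ref{thm:tile} and $X$ uniform in $C$. Then
$\sum_i\bE\,U(X_i)\le2d+4$. Applying (\ref{eqn:negtype}) to each
coordinate gives $\sum_i\bE|X_i-X_i'|\le2d+8$. By (\ref{eqn:cZ}),
\[
c_*([0,1]^d)\le\Big(1+\frac4d\Big)\Big(\frac d{\vol(\Omega)}\Big)^{1/d}
\le e^{-2}+o(1).
\]
The proof is complete. \qed

\subsection{Proof of Proposition \ref{thm:beat}}

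By (\ref{eqn:cZ}), the average of $c(\Xi,\Lambda)$ over all rotations of
$\Xi$ is $c(\Xi,\B_1^{(d)})$. So it suffices to treat the ball. We need
a process with $\rho=\pi^{-D}$ for which $\bE|Z_\Xi|$ is less than the
Heisenberg value $M_D:=\Gamma(D+\frac12)/\Gamma(D)$.

Let $X$ be uniform in the Voronoi cell of a lattice in $\R^d$, $d=2D$,
scaled to have volume $\pi^D$. Then $\bE|X|^2=\pi dG$, where $G$ is the
normalized second moment. For root lattices it is given in
\cite[Chapter 21]{CS99}:
\[
G(\mathsf D_d)=2^{-2/d}\Big(\frac1{12}+\frac1{2d(d+1)}\Big),\qquad
G(\mathsf E_8)=\frac{929}{12960}.
\]

For $D\ge4$, take the tensor product of the jittered $\mathsf E_8$ kernel
and the Heisenberg kernel on $\C^{D-4}$. Then
\[
\bE|Z_\Xi|^2=16\pi G(\mathsf E_8)+D-4<D-0.39<M_D^2 .
\]
The last step holds because $M_D^2/(D-\frac14)$ decreases to $1$, as
follows from $M_{D+1}/M_D=1+1/(2D)$ and Stirling's formula.

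For $D=2,3$, take the jittered $\mathsf D_{2D}$ lattice. Let $Y$ be
uniform in the centered ball of volume $\pi^D$, whose radius is
$R_0=(D!)^{1/d}$, and put $U_0(x):=\bE|x-Y|$. We have
\[
\Delta U_0(x)=(d-1)\bE|x-Y|^{-1}\le(d-1)\bE|Y|^{-1}=d/R_0.
\]
Thus $U_0(x)-|x|^2/(2R_0)$ is radial and superharmonic, hence
nonincreasing in $|x|$. Its mean over the cell is at most its mean over
the ball. With (\ref{eqn:negtype}) this gives
\begin{equation}
\bE|X-X'|\le\bE|Y-Y'|
+\frac1{R_0}\Big(\pi d\,G(\mathsf D_d)-\frac{d}{d+2}R_0^2\Big).
\label{eqn:lowD}
\end{equation}
The mean distance in a ball is given by the classical formula
\[
\bE|Y-Y'|=\frac{2^{d+1}d\,\Gamma(d/2+1)^2}
{(d+1)\sqrt\pi\,\Gamma(d+3/2)}\,R_0 .
\]
For $D=2$, the right-hand side of (\ref{eqn:lowD}) equals
\[
\frac{16384\cdot2^{1/4}}{4725\pi}
+2^{-1/4}\Big(\frac{13\pi}{30\sqrt2}-\frac{2\sqrt2}3\Big)
<1.31258+0.01667<1.32934<M_2.
\]
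For $D=3$ it is less than $1.6053+0.0461<1.6616<M_3$. \qed

\subsection{Proof of Theorem \ref{thm:main2}}

For $u$ uniform on the unit sphere, $\bE|u_1|\ge\sqrt{2/(\pi d)}$, and
the ratio of the two sides tends to $1$. Apply Lemma \ref{thm:tile} to
$\Omega=\B^{(d)}_1$. Then $\bE|X-X'|^2\le2\bE|X|^2\le2+o(1)$ and
$\vol(C)^{1/d}\sim\sqrt{2\pi e/d}$. So (\ref{eqn:cZ}) gives
$c_*(\B_1^{(d)})\le1/(\pi\sqrt{2e})+o(1)$.

For the lower bound, suppose that along a sequence $d\to\infty$ there are
processes satisfying {\bf (H)} with $\rho=1$ and
$c(\Xi,\B^{(d)}_1)\le c_0<\infty$. We must show that
$c_0\ge1/(\pi\sqrt{2e})$. We will prove that the entropy per coordinate
grows along the heat flow almost as fast as $\log\bE|Z_s|$ or faster,
and then compare the two at a large time.

\medskip
\noindent\textit{Step 1: choice of $A$.}
Fix $d$ and let $\Lambda=\B^{(d)}_R$. Along a sequence $R\to\infty$ we
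have $V_\Xi(\Lambda)/N\le(c_0+o(1))d/R$. By Lemma \ref{thm:average},
some $a$ satisfies
\[
\frac{R}{dN}\,\cG(T_a)+\sqrt R\,\delta_a\le c_0+o(1).
\]
Lemma \ref{thm:trunc} with $\eta=R^{-1/4}$ gives an admissible $A$ for
which $n/N$ and $r/N$ are $1+O(R^{-1/4})$. Also
$(R/d)\,\cG(A)\ge n\nu\,\bE|Z|/\sqrt{2\pi d}$. We take $R=R_d\ge d$ large
enough and translate $A$ so that it acts on $L^2(\B^{(d)}_R)$. Then
\begin{equation}
1-\frac nr\le R^{-1/5},\qquad
\frac{\bE|Z|}{\sqrt{2d}}\le\sqrt\pi\,c_0+\frac1d .
\label{eqn:choice}
\end{equation}

From now on $\eps\in(0,1)$ and $s_1>1$ are fixed, and $o(1)$ refers to
$d\to\infty$. By (\ref{eqn:sigma}), $\nu\to1$ and $\sigma\to0$. Put
\[
H(s):=\frac{h(f_s)}d,\qquad \bar J(s):=\frac1d\sum_iJ_i(f_s),\qquad
m(s):=\frac{\bE|Z_s|}{\sqrt{2d}}.
\]
Then $H\ge0$ and $H'=\bar J/2$. By (\ref{eqn:Zs}),
$m'=(d-1)\bE|Z_s|^{-1}/\sqrt{2d}$. Therefore
\begin{equation}
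2mm'\ge1-\frac1d,\qquad
\sqrt{(1-1/d)s}\le m(s)\le\sqrt\pi\,c_0+\frac1d+2\eps+\sqrt s .
\label{eqn:m}
\end{equation}

\medskip
\noindent\textit{Step 2: a scalar inequality.}
Let $g$ be a standard normal variable. Put $\Psi(y):=\bE|y+g|$ and
$\phi(y):=\Psi'(y)=2\bP(g\le y)-1$. The Legendre transform $\Psi^*$ is
even, convex and continuous on $[-1,1]$, and
$\Psi^*(\phi(y))=-\sqrt{2/\pi}\,e^{-y^2/2}$. Its mean over $[-1,1]$ is
therefore $-1/\sqrt\pi$. Since $0<\Psi''\le\sqrt{2/\pi}$, we have
$(\Psi^*)''\ge\sqrt{\pi/2}$, and so
\begin{equation}
yw+\sqrt{\pi/8}\,(w-\phi(y))^2\le\Psi(y)+\Psi^*(w),
\qquad y\in\R,\ |w|\le1.
\label{eqn:Young}
\end{equation}

For $u\ne0$ define the Hermitian field
\[
W_u(x):=\int\mathrm{sgn}(u\cdot(x-y))f(y)\,dy,\qquad -A\le W_u\le A.
\]
For a unit vector $u$ it is a function of $t=u\cdot x$ which increases
from $-A$ to $A$ with derivative $2f^u$. The chain rule under the trace
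gives
\begin{equation}
\bra\Psi^*(W_u)\ket=\sum_k\frac{\lambda_k}n\cdot\frac1{2\lambda_k}
\int_{-\lambda_k}^{\lambda_k}\Psi^*(w)\,dw\le-\frac1{\sqrt\pi}.
\label{eqn:W}
\end{equation}

\medskip
\noindent\textit{Step 3: times $s\le s_1$.}
Define the Hermitian fields
\[
E_i:=(1-\st^2/3)^{-1}S_i,\qquad B_i:=\sq E_i,\qquad
B_\xi:=\frac{\kappa}{\sqrt d}\sum_i\xi_iB_i,
\]
where $\kappa:=m(s)/\nu$ and $\xi$ is a standard Gaussian vector. The
following lemma is proved in Appendix \ref{sec:app}. If the $B_i$
commuted, it would hold with $\err=0$ by Jensen's inequality.

\begin{lem}
\label{thm:CLT}
There are functions $\err\ge0$ with $\int_0^{s_1}\err(s)\,ds=o(1)$ such
that
\[
\sqrt\pi\,\bE\bra\Psi(B_\xi)\ket
\le\Big(2+\frac{2\kappa^2}d\sum_i\|B_i\|^2\Big)^{1/2}+\err(s),
\qquad 0\le s\le s_1.
\]
\end{lem}

Fix $\xi\neq0$, and let $P_B$ and $P_W$ be the spectral measures of
$B_\xi(x)$ and $W_\xi(x)$. We integrate (\ref{eqn:Young}) against the
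probability measure
\[
\int\tau\big(f^{1/2}P_B(dy)f^{1/2}P_W(dw)\big)\,dx .
\]
By (\ref{eqn:KMS}), the integral of $yw$ is $(B_\xi,\sq W_\xi)$. The
integral of $(w-\phi(y))^2$ is
\[
\|W_\xi\|^2+\|\phi(B_\xi)\|^2-2(\phi(B_\xi),\sq W_\xi)
=\|\st W_\xi\|^2+\|\phi(B_\xi)-\sq W_\xi\|^2 .
\]
Together with (\ref{eqn:W}) this gives
\begin{equation}
(B_\xi,\sq W_\xi)+\sqrt{\pi/8}\,\|\st W_\xi\|^2
\le\bra\Psi(B_\xi)\ket-1/\sqrt\pi .
\label{eqn:coupled}
\end{equation}
Put
\[
Y_i(x):=\sqrt\pi\,\bE[\xi_iW_\xi(x)]
=\sqrt2\int\frac{x_i-y_i}{|x-y|}f(y)\,dy.
\]
By Bessel's inequality,
$\pi\,\bE\|\st W_\xi\|^2\ge\sum_i\|\st Y_i\|^2$.
We multiply (\ref{eqn:coupled}) by $\sqrt\pi$ and take the expectation.
Lemma \ref{thm:CLT} and the bounds $1/\sqrt8>1/3$ and
$\sqrt{2+2x}-1\le(1+x)/2$ yield
\begin{equation}
\sum_i\Big\{\frac\kappa{\sqrt d}(B_i,\sq Y_i)+\frac13\|\st Y_i\|^2\Big\}
\le\frac12+\frac{\kappa^2}{2d}\sum_i\|B_i\|^2+\err .
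\label{eqn:BY}
\end{equation}

Since $S_i=\sq B_i+\frac23\st^2E_i$, we have
\[
\frac\kappa{\sqrt d}(S_i,Y_i)\le\frac\kappa{\sqrt d}(B_i,\sq Y_i)
+\frac13\|\st Y_i\|^2+\frac{\kappa^2}{3d}\|\st E_i\|^2 .
\]
Comparing Taylor coefficients shows that
$(1-t^2/3)^{-1}\le t^{-1}\mathrm{artanh}\,t$. Hence, by (\ref{eqn:J}),
\[
\|B_i\|^2+\tfrac23\|\st E_i\|^2=(S_i,(1-\st^2/3)^{-1}S_i)\le J_i .
\]
Finally,
\[
\sum_i(S_i,Y_i)=\Big\bra\sum_i\partial_iY_i\Big\ket
=\sqrt2\,(d-1)\nu\,\bE|Z_s|^{-1}=2\nu\sqrt d\,m'.
\]
We insert these three facts into (\ref{eqn:BY}) and recall that
$\kappa=m/\nu$. The result is
\[
2mm'\le\frac12+\frac{m^2\bar J}{2\nu^2}+\err .
\]
By the first inequality in (\ref{eqn:m}), this implies
\[
H'\ge\nu^2\Big(\frac{m'}m-\frac{\err+1/(2d)}{m^2}\Big).
\]
On $[\eps^2,s_1]$ the function $m$ is bounded above and away from zero,
uniformly in $d\ge2$. Integration gives
\begin{equation}
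H(s_1)-H(\eps^2)\ge\log\frac{m(s_1)}{m(\eps^2)}-o(1).
\label{eqn:short}
\end{equation}

\medskip
\noindent\textit{Step 4: times $s\ge s_1$.}
Fix $i$, and let $P_W$ be the spectral measure of $W_i(x)$. Consider the
probability measure
\[
\gamma_s(x-y)\,\tau(f_0(y)P_W(dw))\,dx\,dy.
\]
Under it $g:=(x_i-y_i)/\sqrt s$ is standard normal. For bounded $\psi$ we
have $\bE\,\psi(w)=\bra\psi(W_i)\ket$ and
$\bE[g\psi(w)]=\sqrt s\,(S_i,\psi(W_i))$. The quantity
$(S_i,W_i)=\bra\partial_iW_i\ket$ is $2\nu$ times the density of
$(Z_s)_i$ at $0$. Thus
\[
\bE[gw]=\frac\nu{\sqrt\pi}\,\bE\,e^{-(Z_0)_i^2/(4s)}
\ge\frac{1-\eta_i}{\sqrt\pi},\qquad
\eta_i:=1-\nu+\frac{\bE|(Z_0)_i|}{2\sqrt s}.
\]
Since $\bE\,\Psi(g)=2/\sqrt\pi$, (\ref{eqn:Young}) and (\ref{eqn:W}) give
$\bE(w-\phi(g))^2\le\eta_i$.

Let $\psi$ be $\phi^{-1}$ truncated at the values $\pm L$. Its Lipschitz
constant is $\sqrt{\pi/2}\,e^{L^2/2}$, and
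$\bE(g-\psi(\phi(g)))^2\le e^{-L^2/2}$. Hence
\[
sJ_i\ge s\|S_i\|^2\ge2\bE[g\psi(w)]-\bE\,\psi(w)^2
=1-\bE(g-\psi(w))^2\ge1-2e^{-L^2/2}-\pi e^{L^2}\eta_i .
\]
If $\eta_i<1$ we choose $e^{-L^2/2}=\eta_i^{1/3}$ and get
$sJ_i\ge1-6\eta_i^{1/3}$. This bound is trivial if $\eta_i\ge1$.
Averaging over $i$, we obtain
\begin{equation}
s\bar J(s)\ge1-6(1-\nu)^{1/3}-6\,m(0)^{1/3}s^{-1/6}.
\label{eqn:long}
\end{equation}

At $s=R^2$ we have $\int|x|^2\tau(f)\,dx\le R^2+4d+dR^2$. Klein's
inequality for $f$ and $\gamma_{R^2}A$ therefore gives
$H(R^2)\le\frac12\log(2\pi eR^2)+o(1)$. By (\ref{eqn:sigma}) and
(\ref{eqn:choice}), $(1-\nu)^{1/3}\log R\to0$. Integrating $H'=\bar J/2$
over $[s_1,R^2]$ and using (\ref{eqn:long}), we get
\begin{equation}
H(s_1)\le\tfrac12\log(2\pi es_1)+18\,m(0)^{1/3}s_1^{-1/6}+o(1).
\label{eqn:end}
\end{equation}

Now combine (\ref{eqn:short}), (\ref{eqn:end}), (\ref{eqn:m}) and
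$H(\eps^2)\ge0$, and let $d\to\infty$:
\[
0\le\log\big(\sqrt{2\pi e}\,(\sqrt\pi\,c_0+3\eps)\big)
+18\,(\sqrt\pi\,c_0+2)^{1/3}s_1^{-1/6}.
\]
Letting $s_1\to\infty$ and $\eps\to0$ gives $c_0\ge1/(\pi\sqrt{2e})$.
\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Asymptotic Commutativity of the Scores}
\label{sec:app}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Here we prove Lemma \ref{thm:CLT}. For fields $X_{ij}$, $1\le i,j\le d$,
that depend on $d$ and $s$, define the seminorm
\[
\tn X_{ij}\tn:=\limsup_{d\to\infty}\frac1{s_1d^2}
\sum_{i,j}\int_0^{s_1}\|X_{ij}\|\,ds .
\]
The main point is to show that
\begin{equation}
\tn\sq[B_j,B_i]\tn=0 .
\label{eqn:commute}
\end{equation}

\noindent\textit{Derivatives of the scores are small.}
Let $E=(1+\alpha\st)^{-1}S_i$ be the maximizer in (\ref{eqn:Q}). When we
differentiate $Q_i^\alpha$ in $s$, the variation of $E$ does not
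contribute. We use $\partial_sf=\frac12\Delta f$ and move $\Delta$ onto
the expression in brackets. The terms containing $\Delta E$ form the
first variation in the direction $\Delta E$, so they cancel. What remains
is
\[
\frac{d}{ds}Q_i^\alpha=-\sum_j(\partial_jE,(1+\alpha\st)\partial_jE).
\]
By (\ref{eqn:score}), $0\le Q_i^\alpha\le\eps^{-2}(1-|\alpha|)^{-1}$.
Therefore $\sum_j\int_0^\infty\|\partial_jE\|^2ds
\le\eps^{-2}(1-|\alpha|)^{-2}$ for every $i$. The Cauchy--Schwarz
inequality gives
\begin{equation}
\tn\partial_j((1+\alpha\st)^{-1}S_i)\tn=0,\qquad|\alpha|<1.
\label{eqn:flat}
\end{equation}

\noindent\textit{From derivatives to commutators.}
For a smooth field $E$ put $E_\pm:=(1\pm\st)E$. Then $fE_-=E_+f$.
We differentiate this identity and use
$\partial_jf=-\frac12(fS_j+S_jf)$ to get
\[
f\,\partial_jE_--(\partial_jE_+)f
=\tfrac12\big(f[S_j,E_-]+[S_j,E_+]f\big).
\]
Dividing the $(k,l)$ entry by $(p_k+p_l)/2$, we find
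\begin{equation}
[S_j,E]=\st[S_j,\st E]+2\st\,\partial_jE-2\partial_j(\st E).
\label{eqn:identity}
\end{equation}
Next, $2p_kp_l/(p_k+p_l)\le2\min\{p_k,p_l\}$ implies
$\|\sq X\|^2\le2\min\{\bra X^*X\ket,\bra XX^*\ket\}$.
Applying this to $S_jE$ and $ES_j$ gives
\begin{equation}
\|\sq[S_j,E]\|\le4\eps^{-1}\|E\|.
\label{eqn:bounded}
\end{equation}
We iterate (\ref{eqn:identity}) $k$ times and then use
(\ref{eqn:bounded}):
\begin{equation}
\|\sq[S_j,E]\|\le4\eps^{-1}\|\st^kE\|
+4\sum_{l=0}^k\|\partial_j(\st^lE)\| .
\label{eqn:iterate}
\end{equation}

Fix $\theta\in\R$ and $\eta>0$. As a function of $t=\tanh(\omega/2)$,
$e^{\sqrt{-1}\theta\omega}$ is bounded and continuous on $(-1,1)$.
So we can choose a polynomial $\psi$, and then an integer $k$, such that
\[
\sup_{|t|<1}\sqrt{1-t^2}\,
\big(|e^{\sqrt{-1}\theta\omega}-\psi(t)|+|t^k\psi(t)|\big)<\eta .
\]
Divide $\psi$ by a product of $k+\deg\psi$ factors $1+\alpha t$ with
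distinct nonzero $\alpha$, so small that this inequality persists.
Call the quotient $\psi$ again. By partial fractions, each
$t^l\psi(t)$ with $l\le k$ is a linear combination of functions
$(1+\alpha t)^{-1}$ with $|\alpha|<1$, where $\alpha=0$ is allowed.
None of these choices depends on $d$.

Apply (\ref{eqn:iterate}) to $E=\psi(\st)S_i$, and (\ref{eqn:bounded}) to
$e^{\sqrt{-1}\theta\omega}S_i-E$. By (\ref{eqn:score}) and
(\ref{eqn:flat}),
\[
\tn\sq[S_j,e^{\sqrt{-1}\theta\omega}S_i]\tn\le8\eps^{-2}\eta .
\]
Since $\eta$ is arbitrary, the left-hand side is zero.

We have $B_i=\chi(\omega)S_i$ with the Schwartz function
$\chi(\omega)=3\cosh(\omega/2)/(2+\cosh\omega)$. The maps
$e^{\sqrt{-1}\theta\omega}$ are multiplicative and isometric, and they
commute with $\sq$. Hence (\ref{eqn:filter}) gives
\[
\|\sq[B_j,B_i]\|\le\iint|\widehat\chi(\theta)\widehat\chi(\theta')|\,
\|\sq[S_j,e^{\sqrt{-1}(\theta'-\theta)\omega}S_i]\|\,d\theta\,d\theta'.
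\]
The last norm is at most $4\eps^{-2}$. Dominated convergence proves
(\ref{eqn:commute}).

\medskip
\noindent\textit{Moments.}
Let $\beta(s):=d^{-2}\sum_{i,j}\|\sq[B_j,B_i]\|$ and
$\Sigma:=\kappa^2d^{-1}\sum_iB_i^2$. Since
$B_i=3(2+\cosh\omega)^{-1}\widetilde S_i$, (\ref{eqn:filter}) shows that
$B_i$ and $f^{\pm1/2}B_if^{\mp1/2}=e^{\pm\omega/2}B_i$ are bounded in
$\|\cdot\|_\infty$ by a constant $C_\eps$ depending only on $\eps$.
Let $X_1$ and $X_2$ be products of the fields $B_1,\dots,B_d$, with $l$
factors in total. Then $X_2fX_1=f^{1/2}X_3f^{1/2}$ with
$\|X_3\|_\infty\le C_\eps^l$. By (\ref{eqn:KMS}),
\[
|\bra X_1[B_j,B_i]X_2\ket|\le C_\eps^l\,\|\sq[B_j,B_i]\| .
\]

Wick's formula expresses $\bE\bra B_\xi^{2k}\ket$ as a sum over
$(2k-1)!!$ pairings. Each term is $\kappa^{2k}$ times an average, over
$i_1,\dots,i_k$, of the mean of a word with two letters for each index.
At most $2k^2$ exchanges of adjacent letters from different pairs turn
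this word into $B_{i_1}^2\cdots B_{i_k}^2$. Since $\kappa$ is bounded on
$[0,s_1]$,
\[
\big|\bE\bra B_\xi^{2k}\ket-(2k-1)!!\,\bra\Sigma^k\ket\big|
\le C\beta(s),
\]
with $C$ depending only on $k$, $\eps$, $s_1$ and $c_0$. The odd moments
vanish.

Define $\err(s)$ as the positive part of
$\sqrt\pi\,\bE\bra\Psi(B_\xi)\ket-\sqrt{2+2\bra\Sigma\ket}$.
It is uniformly bounded, because
$\bE\bra B_\xi^2\ket=\bra\Sigma\ket$. We claim that $\err\to0$ along
every sequence of pairs $(d,s)$ for which $\beta\to0$.

The spectral laws of $\Sigma$ under $\bra\cdot\ket$ are supported in a
fixed bounded interval. Passing to a subsequence, we may assume that they
converge to the law of a bounded variable $\Theta\ge0$. The moments
$\bE\bra B_\xi^k\ket$ then converge to those of $\sqrt\Theta\,g$, with
$g$ standard normal and independent of $\Theta$. This law is determined
by its moments, and $\Psi$ grows linearly. Therefore
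\[
\sqrt\pi\,\bE\bra\Psi(B_\xi)\ket\longrightarrow
\sqrt\pi\,\bE\,\Psi(\sqrt\Theta\,g)=\bE\sqrt{2+2\Theta}
\le\sqrt{2+2\bE\,\Theta},
\]
and the claim follows. Finally, $\int_0^{s_1}\beta\,ds\to0$ by
(\ref{eqn:commute}). Markov's inequality and the claim give
$\int_0^{s_1}\err\,ds\to0$. This proves Lemma \ref{thm:CLT}. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
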